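# Efficiency Bounds for Linearized Maximum Rank Correlation Estimation with an Estimated Constraint

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The linearized maximum rank correlation estimator maximizes a linear rank statistic over an ellipsoid defined by the covariance matrix of the predictors. Shen et al. (2022) observed that the sample covariance matrix tends to give a more accurate estimator than the true one, and left a general proof open. We determine when this happens and how far the gain can be pushed, for estimation of the index direction in fixed dimension. Under linearity of expectation and finite fourth moments, we give a necessary and sufficient condition for the sample covariance to be asymptotically no worse for every monotone link. Among multivariate $t$ predictors with $\nu>4$ degrees of freedom, the condition holds exactly when $\nu\geq5$. For elliptical predictors with finite variance, we find the exact asymptotic minimax risk over three classes of constraints: fixed sets, centred ellipsoids computed from the predictors, and arbitrary sets computed from the predictors. In the linear transformation model with normal predictors, every such ellipsoid has worst-case efficiency zero relative to least squares with a known transformation. In the same model, a constraint based on Gini's mean difference has efficiency at least $3/4$ for every error distribution with finite variance. Over normal scale mixture errors it guarantees $\surd3/2$, and no set computed from the predictors guarantees more.

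*Some key words*: Asymptotic minimax bound; Estimated nuisance parameter; Gini mean difference; Monotone operator; Single index model.

## 1. INTRODUCTION

Let $Y$ be a response and $X$ a $p$-vector of predictors with mean $\mu$ and covariance matrix $\Sigma$. The monotone single index model is

$$Y=f(X^{\mathrm T}\beta_0,\epsilon),\qquad \beta_0^{\mathrm T}\Sigma\beta_0=1,\tag{1}$$

where the error $\epsilon$ is independent of $X$ and the unknown link $f$ is nondecreasing in its first argument. Han (1987) estimated the index by maximizing Kendall's rank correlation. Given a random sample $(X_i,Y_i)$ $(i=1,\ldots,n)$, Shen et al. (2022) replaced this criterion by the linear function $U_n^{\mathrm T}\beta$, where

$$U_n=\frac1{n(n-1)}\sum_{i\neq j}I(Y_i<Y_j)(X_j-X_i).$$

Its maximizer over $\{\beta:\beta^{\mathrm T}\Sigma\beta=1\}$ is proportional to $\Sigma^{-1}U_n$. They proved asymptotic normality under the linearity of expectation condition of Li & Duan (1989), both for known $\Sigma$ and when the sample covariance matrix $\hat\Sigma_S$ is substituted. The second version has the direction of the least squares fit to the ranks, whose penalized form was studied by Rejchel & Bogdan (2020).

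In their Remark 6, Shen et al. (2022) reported that the version using $\hat\Sigma_S$ is generally the more efficient. They offered a heuristic for $p=1$ and noted that a general proof was missing. The usual explanation of such paradoxes, due to Pierce (1982) and Henmi & Eguchi (2004), rests on efficient estimation of the nuisance parameter. It covers $\hat\Sigma_S$ when the predictors are normal, as does the least squares analysis of Tarpey et al. (2014), but it does not decide the question for other elliptical distributions. Ma & Zhu (2013) found a related effect in dimension reduction, where estimating a conditional mean is better than using its known linear form. These results compare particular estimators. They do not bound what could be gained by estimating the constraint in some other way.

In this paper, we first settle the comparison in Remark 6. The paradox extends well beyond normal predictors, but it is false in general, and the loss from using $\hat\Sigma_S$ can be arbitrarily large. We then keep the objective function and allow the constraint to be any set computed from the predictors. Our main result gives sharp lower bounds for this class and two subclasses, with no smoothness, convexity or equivariance required of the constraint. Finally, for normal predictors, we show that one constraint free of tuning parameters satisfies an efficiency guarantee like that of Hodges & Lehmann (1956), although the response is observed only through an unknown transformation. All proofs are in the Appendix.

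## 2. METHODOLOGIES AND MAIN RESULTS

### 2.1. *Notation and conditions*

Throughout, $p\geq2$ is fixed. We use the following conditions.

(M) The function $f$ is nondecreasing in its first argument, $\epsilon$ is independent of $X$, and $Y$ is not independent of $X$.

(C1) The conditional mean $E(X\mid X^{\mathrm T}\beta_0)$ is an affine function of $X^{\mathrm T}\beta_0$.

(C2) The matrix $\Sigma$ is finite and nonsingular.

(E) The distribution of $X$ is elliptical, and $\mathrm{pr}(X=\mu)=0$.

Condition (E) implies (C1) in every direction. By a *monotone link* we mean a function $f$ and an error distribution satisfying (M).

Only the direction of $\beta_0$ is identified by the regression. We therefore rescale each estimate $\hat b$ to $\hat\beta=\hat b/(\hat b^{\mathrm T}\Sigma\hat b)^{1/2}$, as in the simulations of Shen et al. (2022), and use the loss $\ell=\|\Sigma^{1/2}(\hat\beta-\beta_0)\|$. Here $\|\cdot\|$ is the Euclidean or operator norm. If $\hat b$ is zero or undefined, we put $\ell=2$. The classes of estimators below are preserved by affine changes of the predictors, so we take $\mu=0$ and $\Sigma=I_p$ without loss of generality.

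Let $P=I_p-\beta_0\beta_0^{\mathrm T}$, and write

$$T=X^{\mathrm T}\beta_0,\qquad Z=PX,\qquad R=\|X\|.$$

Let $W$ be the coordinate of $X$ along a unit vector orthogonal to $\beta_0$. With $Y'$ an independent copy of $Y$, the rank score is $S=E\{\mathrm{sign}(Y-Y')\mid Y\}$. It has mean zero and can be written as $s(T,\epsilon)$, where $|s|\leq1$ and $s$ is nondecreasing in its first argument. Define

$$m(t)=E\{s(t,\epsilon)\},\qquad u=E(ST).$$

Under (M), $m$ is nondecreasing and $m(T)$ is not constant, so $u>0$.

Under (M), (C1) and (C2), $n^{1/2}(\hat\beta-\beta_0)$ is asymptotically normal for $\hat b=\Sigma^{-1}U_n$, and also for $\hat b=\hat\Sigma_S^{-1}U_n$ if $E\|X\|^4<\infty$. The respective covariance matrices are

$$\Omega^*=E\{(S/u)^2ZZ^{\mathrm T}\},\qquad \Omega_S=E\{(S/u-T)^2ZZ^{\mathrm T}\}.\tag{2}$$

This restates Theorems 2 and 4 of Shen et al. (2022) for the direction; a derivation is in §A.1. Under (E), $\Omega^*=v^*P$ and $\Omega_S=v_SP$, where

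$$v^*=E\{(S/u)^2W^2\},\qquad v_S=E\{(S/u-T)^2W^2\}.$$

### 2.2. *Sample covariance versus true covariance*

THEOREM 1. *(General predictors) Assume model (1), Conditions (C1)–(C2) and $E\|X\|^4<\infty$. Then $\Omega^*-\Omega_S$ is nonnegative definite for every monotone link if and only if*

$$2\,\mathrm{cov}\{I(T>t),\,TZZ^{\mathrm T}\}-E\{TI(T>t)\}\,E(T^2ZZ^{\mathrm T})\tag{3}$$

*is nonnegative definite for every real $t$.*

For elliptical predictors the criterion involves only the distribution of $T$. For $t\geq0$ with $\mathrm{pr}(T>t)>0$, let

$$e(t)=\frac{E\{T(T^2-t^2)I(T>t)\}}{E\{TI(T>t)\}}.$$

THEOREM 2. *(Elliptical predictors) Assume model (1), Conditions (C2) and (E), and $E\|X\|^4<\infty$. The infimum of $v^*-v_S$ over monotone links equals $\inf_te(t)-E(T^4)/3$. In particular, the following hold.*

*(i) If $X$ is normal, then $v^*-v_S=1$ for every monotone link.*

*(ii) If $X$ is multivariate $t$ with $\nu>4$ degrees of freedom, then the infimum is*

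$$\frac{(\nu-2)(\nu-5)}{(\nu-3)(\nu-4)},$$

*and it is attained at $Y=I(T>0)$. Hence $v_S\leq v^*$ for all monotone links if and only if $\nu\geq5$. For $Y=I(T>0)$, the ratio $v_S/v^*$ tends to infinity as $\nu\downarrow4$.*

*(iii) If $X$ is bounded, then $v_S>v^*$ for some monotone link.*

*Remark 1.* The failure in (ii) is not confined to binary responses. We have $v^*-v_S=2E(STW^2)/u-E(T^4)/3$. In the linear model with standard normal errors, $v^*$ and the first term stay bounded as $\nu\downarrow4$, while $E(T^4)$ diverges.

### 2.3. *Lower bounds for a general class of constraints*

A *constraint rule* specifies a set $K_n=K_n(X_1,\ldots,X_n)\subset\mathbb R^p$ and returns a measurable choice of

$$\hat b\in\mathop{\arg\max}_{b\in K_n}U_n^{\mathrm T}b.\tag{4}$$

The rule is *fixed* if $K_n$ is nonrandom. A *matrix rule* returns $\hat b=M_nU_n$ for some matrix $M_n=M_n(X_1,\ldots,X_n)$. Matrix rules include (4) with any ellipsoid $\{b:b^{\mathrm T}\hat\Sigma b=1\}$ computed from the predictors. All rules may depend on the link and on the distribution of $X$, but not on $\beta_0$.

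For a given link and predictor distribution, define the asymptotic maximum risk per coordinate as

$$\mathcal R=\frac1{p-1}\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{\|\beta_0\|=1}E\{\min(n\ell^2,c)\}.$$

The two estimators in (2) have risks $v^*$ and $v_S$ under (E). Define also

$$v_E=\min_\omega E[\{S/u-\omega(R)T\}^2W^2],\qquad v_C=E[\{S-m(T)\}^2W^2]/u^2.$$

The minimum is over measurable functions $\omega$, and is attained at

$$\omega_0(R)=\frac{E(STW^2\mid R)}{uE(T^2W^2\mid R)}.\tag{5}$$

THEOREM 3. *(Lower bounds) Assume model (1) and Conditions (M), (C2) and (E). Then*

*(i) every fixed rule has $\mathcal R\geq v^*$;*

*(ii) every matrix rule has $\mathcal R\geq v_E$;*

*(iii) every constraint rule has $\mathcal R\geq v_C$.*

*Remark 2.* Part (iii) does not come from a loss of information in $U_n$. The vector $U_n$ is a linear combination of the $X_i$ whose coefficients are proportional to the centred ranks. Given the predictors, it almost surely determines those ranks, so every rank estimator is a function of $U_n$ and the predictors. The bound holds because the maximizer in (4) depends monotonically on $U_n$, which prevents it from using the fine structure of $U_n$. The proof combines the local Bayes argument for minimax bounds (Hájek, 1972) with the stability of monotone relations under weak limits, an idea familiar from optimal transport (McCann, 1995).

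The true ellipsoid attains the first bound. For the other two, put $\Psi(t)=\int_0^tm(x)\,\mathrm dx$ and

$$K_n^C=\Big\{b:\frac1n\sum_{i=1}^n\Psi\{(X_i-\bar X)^{\mathrm T}b\}\leq E\Psi(T)\Big\},\qquad M_n^E=\int_{K_n^C}bb^{\mathrm T}\,\mathrm db.$$

With probability tending to one, $K_n^C$ is a convex body, and the matrix rule $M_n^E$ maximizes $U_n^{\mathrm T}b$ over its ellipsoid of inertia. Both rules use $m$ and $E\Psi(T)$, but neither uses $\mu$ or $\Sigma$.

We also consider a set that requires no knowledge of the model,

$$K_n^G=\Big\{b:\frac1{n(n-1)}\sum_{i<j}|(X_i-X_j)^{\mathrm T}b|\leq1\Big\}.$$

The resulting estimator maximizes a sample Gini correlation (Schechtman & Yitzhaki, 1987). It is not new: without ties, it is the linear programming method for ordinal regression described by Srinivasan (1976). Let $S_0=2F_T(T)-1$ and $u_0=E(S_0T)$, where $F_T$ is the distribution function of $T$, and define

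$$v_G=E\{(S/u-S_0/u_0)^2W^2\}.$$

THEOREM 4. *(Attainment) Under the conditions of Theorem 3, $n^{1/2}(\hat\beta-\beta_0)\to N(0,vP)$ in distribution and $\mathcal R=v$, where $v=v_C$ for $K_n^C$, $v=v_E$ for $M_n^E$, and $v=v_G$ for $K_n^G$. Hence all three bounds in Theorem 3 are sharp.*

PROPOSITION 1. *Under the conditions of Theorem 3, $v_C\leq v_E<v^*$. If $X$ is normal and the link is held fixed, then $0\leq v_S-v_E=O(1/p)$ as $p\to\infty$.*

Thus a corrected form of the paradox holds whenever Theorem 3 applies: some affine equivariant estimated ellipsoid, chosen according to the link, is strictly better than the true one. For normal predictors, the sample covariance already obtains all but $O(1/p)$ of the gain available to ellipsoids. A larger gain requires a constraint of another shape.

### 2.4. *Worst-case efficiency in the transformation model*

Consider the special case

$$Y=H(X^{\mathrm T}\beta_0+\epsilon),\qquad X\text{ normal},\qquad 0<\sigma^2=\mathrm{var}(\epsilon)<\infty,\tag{6}$$

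where $H$ is strictly increasing. If $H$ were known, least squares applied to $H^{-1}(Y)$ would have risk $\sigma^2$. We define the efficiency of a rule as $\sigma^2/\mathcal R$.

THEOREM 5. *(Efficiency) Assume model (6), with $\epsilon$ independent of $X$, and Condition (C2).*

*(i) With normal errors, the best efficiency of a matrix rule tends to $0$ as $\sigma\to0$, and the best efficiency of a constraint rule tends to $\surd3/2$.*

*(ii) If $\epsilon$ is a scale mixture of centred normal distributions, the rule $K_n^G$ has efficiency at least $\surd3/2$. It therefore maximizes the worst-case efficiency over this family among all constraint rules.*

*(iii) For every error distribution in (6), the rule $K_n^G$ has efficiency at least $3/4$.*

*Remark 3.* Part (ii) covers normal, logistic, Laplace and finite-variance $t$ errors at every noise level. We do not claim that the constant in (iii) is sharp. It cannot be raised to $0.81$, since formula (A6) gives efficiency $0.804$ when $\epsilon=\pm1$ with equal probabilities.

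*Remark 4.* The lower bounds concern the objective $U_n^{\mathrm T}b$. They do not apply when the ranks are replaced by other scores, such as the normal scores that are efficient in the normal copula model (Klaassen & Wellner, 1997), or when the constraint is fitted using the responses.

## 3. EXTENSION TO CENSORED DATA

Suppose that we observe $\tilde Y=\min(Y,C)$ and $d=I(Y<C)$, where $C$ is independent of $(X,\epsilon)$. The linearized partial rank estimator of Shen et al. (2022) replaces $U_n$ by the U-statistic with kernel $k_{12}(X_1-X_2)/2$, where

$$k_{12}=d_2I(\tilde Y_2<\tilde Y_1)-d_1I(\tilde Y_1<\tilde Y_2).$$

The factor $k_{12}$ is bounded by one and antisymmetric. It is nondecreasing in $Y_1$, because $d_1I(\tilde Y_1<\tilde Y_2)=I\{Y_1<\min(C_1,\tilde Y_2)\}$. These are the only properties of $\mathrm{sign}(Y_1-Y_2)$ used for the sufficiency part of Theorem 1 and for Theorems 3 and 4. Those results therefore remain valid with $(\epsilon,C)$ as the error and $S=E(k_{12}\mid\tilde Y_1,d_1)$ as the score, provided that $u>0$.

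## 4. NUMERICAL COMPARISONS

In model (6) with normal errors, put $x=1/(1+\sigma^2)$. The arcsine formula for normal orthant probabilities gives $u^2=x/\pi$, $E\{m(T)^2\}=(2/\pi)\arcsin(x/2)$ and $E(SS_0)=(2/\pi)\arcsin(x^{1/2}/2)$. Hence $v^*=\pi/(3x)$, $v_S=v^*-1$ and

$$v_C=\frac{\pi/3-2\arcsin(x/2)}x,\qquad v_G=\frac{\pi(1+x)-12x^{1/2}\arcsin(x^{1/2}/2)}{3x}.\tag{7}$$

Table 1 evaluates these formulae, which do not depend on $p$. The Gini constraint is slightly worse than the sample covariance when the signal is weak, and much better when it is strong.

Table 1: Asymptotic efficiencies with normal predictors and normal errors.

| Constraint | $x=0.2$ | $x=0.5$ | $x=0.8$ | $x=0.9$ | $x=0.99$ |
|---|---|---|---|---|---|
| True covariance | 0.764 | 0.477 | 0.191 | 0.095 | 0.010 |
| Sample covariance | 0.944 | 0.914 | 0.809 | 0.679 | 0.175 |
| Gini mean difference | 0.938 | 0.911 | 0.884 | 0.875 | 0.867 |
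| Best constraint rule | 0.945 | 0.923 | 0.892 | 0.880 | 0.867 |

Theorem 2(i) can also be compared with Table 1 of Shen et al. (2022). For their design and scaling, with $n=200$, it predicts that the sample covariance lowers the average coordinate variance by $0.017$, whatever the link. The differences between their squared average standard errors range from $0.015$ to $0.019$ over the four settings.

## APPENDIX

### A.1. *Preliminaries*

The U-statistic $U_n$ has the square-integrable kernel $\mathrm{sign}(Y_1-Y_2)(X_1-X_2)/2$. Under (C1), $E(Z\mid T,\epsilon)=0$. Hence $E(U_n)=u\beta_0$, and $E\{\mathrm{sign}(y-Y)Z\}=0$ for every $y$. Hoeffding's decomposition gives

$$U_n=u\beta_0+O_p(n^{-1/2}),\qquad n^{1/2}PU_n/u=A_n+o_p(1),\qquad A_n=n^{-1/2}\sum_{i=1}^nS_iZ_i/u.\tag{A1}$$

With finite fourth moments, $\hat\Sigma_S^{-1}U_n=U_n-u(\hat\Sigma_S-I_p)\beta_0+o_p(n^{-1/2})$. These expansions give (2).

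Under (E), rotation invariance makes (A1) uniform in $\beta_0$. Moreover, $X^{\mathrm T}b$ has no atoms for any $b\neq0$.

### A.2. *Proofs of Theorems 1 and 2*

*Proof of Theorem 1.* For bounded $\varphi$, let

$$\mathcal L(\varphi)=2\,\mathrm{cov}\{\varphi(T),TZZ^{\mathrm T}\}-\mathrm{cov}\{\varphi(T),T\}E(T^2ZZ^{\mathrm T}).$$

Since $E(S\mid X)=m(T)$ and $E(S)=0$, expanding (2) gives $u(\Omega^*-\Omega_S)=\mathcal L(m)$. Now

$$m(t)=-1+\int_{-1}^1I\{m(t)>y\}\,\mathrm dy,\tag{A2}$$

and each nontrivial set $\{t:m(t)>y\}$ is an upper half-line. If (3) is nonnegative definite for all $t$, then $\mathcal L$ is nonnegative definite at indicators of open upper half-lines, and at closed ones by dominated convergence. Integrating over $y$ proves sufficiency.

Conversely, if $0<\mathrm{pr}(T>t)<1$, then $Y=I(T>t)$ is a monotone link with $S=Y-E(Y)$, and $\mathcal L(m)$ equals (3). For other $t$, (3) vanishes. ∎

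*Proof of Theorem 2.* Write $(T,W)=(\rho\cos\theta,\rho\sin\theta)$, with $\theta$ uniform and independent of $\rho$. For locally Lipschitz $\varphi$, the derivative of $W\varphi(T)$ in $\theta$ is $T\varphi(T)-W^2\varphi'(T)$. It integrates to zero over the circle. Thus $E\{W^2\varphi'(T)\}=E\{T\varphi(T)\}$ whenever both sides are integrable.

Taking $\varphi(x)=x^3/3$, and then $\varphi(x)=(x^2-t^2)I(x>t)$ with $t\geq0$, gives

$$E(T^2W^2)=E(T^4)/3,\qquad 2E\{TW^2I(T>t)\}=e(t)E\{TI(T>t)\}.$$

By symmetry, the two expectations in the second identity are even functions of $t$, and $E(TW^2)=0$. It follows from (A2) that

$$v^*-v_S+E(T^4)/3=2E\{m(T)TW^2\}/E\{m(T)T\}$$

is a weighted average of values of $e$. The link $Y=I(T>t)$ gives the single value $e(t)$. This proves the formula for the infimum.

Suppose that $X=\tau N$, where $N$ is standard normal and $\tau>0$ is independent of $N$. With $\phi$ the standard normal density,

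$$e(t)=\frac{2E\{\tau^3\phi(t/\tau)\}}{E\{\tau\phi(t/\tau)\}}\geq\frac{2E(\tau^3)}{E(\tau)}=e(0).$$

The inequality holds because $\tau^2$ and $\phi(t/\tau)$ are both nondecreasing in $\tau$, and so are nonnegatively correlated under the size-biased distribution of $\tau$. For $\tau=1$ we have $e\equiv2$, which proves (i).

For the $t$ distribution, $\tau^2=(\nu-2)/\chi^2_\nu$. Therefore $e(0)=2(\nu-2)/(\nu-3)$ and $E(T^4)/3=(\nu-2)/(\nu-4)$. For $Y=I(T>0)$ we have $v^*=(E|T|)^{-2}$, which stays bounded as $\nu\downarrow4$. This proves (ii).

If $T$ has finite upper endpoint $t_1$, then $e(t)\leq t_1^2-t^2\to0$ as $t\uparrow t_1$. This proves (iii). ∎

### A.3. *Proof of Theorem 3*

By a diagonal argument, it suffices to bound from below the limit inferior of $E\{\min(n\ell^2,c_n)\}$ along any subsequence, for any $c_n\to\infty$, with $\beta_0$ drawn from a prior of our choice.

*Proof of (iii).* Assume that $v_C>0$, since otherwise there is nothing to prove.

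*Step 1: local expansion.* Fix a unit vector $\beta_*$ and identify its orthogonal complement with $\mathbb R^{p-1}$. Let $h\sim N(0,aI_{p-1})$ be independent of the sequence $(X_i,\epsilon_i)$, and let $\beta_0$ be the unit vector along $\beta_*+n^{-1/2}h$. Define

$$\chi_n(b)=n^{1/2}\{b/(b^{\mathrm T}\beta_*)-\beta_*\}$$

if $b^{\mathrm T}\beta_*>0$, and $\chi_n(b)=\infty$ otherwise. Then $\chi_n(\beta_0)=h$.

For unit $\beta$, let $\zeta_i(\beta)=s(X_i^{\mathrm T}\beta,\epsilon_i)(I_p-\beta\beta^{\mathrm T})X_i/u$, which has mean zero. Monotonicity of $s$ gives

$$E\{|s(X^{\mathrm T}\beta,\epsilon)-s(X^{\mathrm T}\beta_*,\epsilon)|\mid X\}=|m(X^{\mathrm T}\beta)-m(X^{\mathrm T}\beta_*)|.$$

The right side tends to zero almost surely as $\beta\to\beta_*$, because $m$ has countably many discontinuities and $X^{\mathrm T}\beta_*$ has no atoms. By dominated convergence, $E\|\zeta_i(\beta)-\zeta_i(\beta_*)\|^2\to0$. Hence (A1) yields

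$$\chi_n(U_n)=h+\Gamma_n+N_n+o_p(1),\tag{A3}$$

where

$$\Gamma_n=n^{-1/2}\sum_iE\{\zeta_i(\beta_*)\mid X_i\},\qquad N_n=n^{-1/2}\sum_i\zeta_i(\beta_*)-\Gamma_n.$$

*Step 2: conditioning on the predictors.* Almost surely, $n^{-1/2}\Gamma_n\to0$, $\max_{i\leq n}\|X_i\|^2/n\to0$, and the conditional covariance matrix of $N_n$ tends to $v_CI_{p-1}$. Since $s$ is bounded, Lindeberg's theorem shows that $N_n$ converges conditionally to $N(0,v_CI_{p-1})$. Pass to a subsequence along which, almost surely, the remainder in (A3) tends to zero in conditional probability.

Fix a predictor sequence with all these properties. The sets $K_n$ and vectors $\Gamma_n$ are now nonrandom. Put

$$y_n=\chi_n(U_n)-\Gamma_n,\qquad x_n=\chi_n(\hat b),$$

with $x_n=\infty$ if $\hat b$ is undefined. Choose a further subsequence that attains the limit inferior of the conditional risk and along which $(h,y_n,x_n)$ converges in distribution to $(h,y,x)$. Here $x$ takes values in the one-point compactification of $\mathbb R^{p-1}$, and $y\mid h\sim N(h,v_CI_{p-1})$.

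Along this subsequence, $n^{1/2}\ell$ converges in distribution to $\|x-h\|$. The limit of the conditional risk is therefore at least $E\|x-h\|^2$. We may assume that $x$ is finite almost surely, since otherwise this expectation is infinite.

*Step 3: the limit $x$ is a function of $y$.* Draw an independent copy of $h$ and the errors, keeping the same predictors, and mark the resulting quantities with primes. Both estimates belong to the same set $K_n$, so

$$U_n^{\mathrm T}\hat b\geq U_n^{\mathrm T}\hat b',\qquad U_n'^{\mathrm T}\hat b'\geq U_n'^{\mathrm T}\hat b.$$

With probability tending to one, all four inner products are positive. Multiply the inequalities and cancel the components along $\beta_*$. With $z_n=y_n+\Gamma_n$, this gives

$$(1+z_n^{\mathrm T}x_n/n)(1+z_n'^{\mathrm T}x_n'/n)\geq(1+z_n^{\mathrm T}x_n'/n)(1+z_n'^{\mathrm T}x_n/n).$$

Since $z_n=o_p(n^{1/2})$ and $x_n=O_p(1)$,

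$$(y_n-y_n')^{\mathrm T}(x_n-x_n')\geq-2\|z_n\|\|z_n'\|\|x_n\|\|x_n'\|/n=o_p(1).$$

Thus $(y-y')^{\mathrm T}(x-x')\geq0$ almost surely. By continuity, this inequality holds for every two points of the support $\mathcal G$ of $(y,x)$.

Along any line in $y$ parallel to the $j$th axis, the coordinate $x_j$ is consequently nondecreasing on $\mathcal G$. It can be multivalued at only countably many points of that line. By Fubini's theorem, $\mathcal G$ is single-valued outside a Lebesgue null set of $y$. Since $y$ has a density and $\mathcal G$ is closed, $x$ is almost surely a measurable function of $y$.

*Step 4: the Bayes bound.* By Step 3,

$$E\|x-h\|^2\geq E\|E(h\mid y)-h\|^2=(p-1)\frac{av_C}{a+v_C}.$$

This holds for almost every predictor sequence. Apply Fatou's lemma and then let $a\to\infty$. ∎

*Proof of (i).* Repeat the argument without conditioning on the predictors. Take $\Gamma_n=0$ and $N_n=n^{-1/2}\sum_i\zeta_i(\beta_*)$, which converges to $N(0,v^*I_{p-1})$. In Step 3, copy the predictors as well; the set $K_n$ is unchanged because it is nonrandom. ∎

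*Proof of (ii).* Let $\beta_0$ be uniform on the unit sphere. Define

$$C_n=n^{-1/2}\sum_i\omega_0(R_i)(X_iX_i^{\mathrm T}-R_i^2I_p/p),\qquad Q_n=n^{-1/2}\sum_i\{S_i/u-\omega_0(R_i)T_i\}Z_i.$$

Then $A_n=Q_n+PC_n\beta_0$. Given $\beta_0$, the summands of $Q_n$ are independent with mean zero, so $E\|Q_n\|^2=(p-1)v_E$. By the central limit theorem and convergence of the means, $\|Q_n\|^2$ and $\|A_n\|^2$ are uniformly integrable.

We claim that, for every matrix $B$,

$$E(Q_n^{\mathrm T}PB\beta_0\mid X_1,\ldots,X_n)=0.\tag{A4}$$

Consider the matrix $J(x)=E[\{S/u-\omega_0(R)T\}Z\beta_0^{\mathrm T}\mid X=x]$. It commutes with every orthogonal matrix fixing $x$, so it is a linear combination of $xx^{\mathrm T}$ and $I_p$. Its trace is zero because $Z^{\mathrm T}\beta_0=0$. Also, by (5),

$$x^{\mathrm T}J(x)x=E[\{S/u-\omega_0(R)T\}T\|Z\|^2\mid R=\|x\|]=0.$$

Since $p\geq2$, these two equations force $J(x)=0$, which proves (A4).

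We may assume that $\|M_n\|=1$, since positive rescaling leaves the loss unchanged and replacing a zero matrix by $I_p$ cannot increase it. Write $M_n=a_nI_p+B_n$ with $\mathrm{tr}(B_n)=0$. Then

$$\ell\geq\frac{\|PM_nU_n\|}{\|U_n\|}\geq\frac{u\|PB_n\beta_0\|-\|U_n-u\beta_0\|}{\|U_n\|}.\tag{A5}$$

It suffices to consider a subsequence with bounded risk. Along it $n^{1/2}\ell$ is tight, and hence so is $n^{1/2}\|PB_n\beta_0\|$.

The function $B\mapsto E\|PB\beta_0\|$ is a norm on traceless matrices, because only scalar matrices have every vector as an eigenvector. Together with $\|PB\beta_0\|\leq\|B\|$, equivalence of norms gives a constant $\kappa>0$ such that $\mathrm{pr}(\|PB\beta_0\|\geq\kappa\|B\|)\geq\kappa$ for all traceless $B$. Since $B_n$ is independent of $\beta_0$, it follows that $D_n=\mathrm{sign}(a_n)n^{1/2}B_n$ is tight and $|a_n|\to1$ in probability.

The first inequality in (A5) and (A1) now give

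$$n^{1/2}\ell\geq\|A_n+PD_n\beta_0\|-o_p(1).$$

Let $F_{n,L}=\{\|D_n\|\leq L\}$, an event determined by the predictors. For fixed $L$, the variables $I(F_{n,L})\|A_n+PD_n\beta_0\|^2$ are uniformly integrable. Therefore

$$\begin{aligned}\liminf E\{\min(n\ell^2,c_n)\}&\geq\liminf E\{I(F_{n,L})\|Q_n+P(C_n+D_n)\beta_0\|^2\}\\&\geq\liminf E\{I(F_{n,L})\|Q_n\|^2\},\end{aligned}$$

where the last step uses (A4). As $L\to\infty$, tightness of $D_n$ and uniform integrability of $\|Q_n\|^2$ show that the right side tends to $(p-1)v_E$. ∎

### A.4. *Proofs of Theorem 4 and Proposition 1*

We use the following standard result. For a suitably measurable VC-subgraph class of kernels of order one or two with a square-integrable envelope, the centred U-process, multiplied by $n^{1/2}$, is asymptotically equicontinuous in the $L_2$ metric (Arcones & Giné, 1993). The same holds for empirical processes over a bounded Euclidean parameter set when the functions are Lipschitz in the parameter, with square-integrable envelope and Lipschitz constant (van der Vaart & Wellner, 1996).

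*Proof of Theorem 4.* The expansions below hold for every maximizer, and are uniform in $\beta_0$ by rotation invariance. They therefore give both the limiting distributions and the risks.

*The set $K_n^C$.* Let $\Lambda_n(b)$ be the convex function defining $K_n^C$. It converges locally uniformly to $\lambda(\|b\|)$, where $\lambda(r)=E\Psi(rT)$ is convex and even, with $\lambda'(1)=u>0$. Thus $K_n^C$ converges to the unit ball and $\hat b\to\beta_0$ in probability. By the Karush–Kuhn–Tucker conditions, a positive multiple of $U_n$ is a subgradient

$$g_n=n^{-1}\sum_im_i(X_i-\bar X),$$

where $m_i$ lies between the one-sided limits $m^-$ and $m^+$ of $m$ at $(X_i-\bar X)^{\mathrm T}\hat b$.

The functions $x\mapsto m^\pm(x^{\mathrm T}b-c)$ form bounded VC-subgraph classes. They remain VC-subgraph after multiplication by a coordinate of $x$ or by $1+\|x\|$, and they are $L_2$-continuous at $(b,c)=(\beta_0,0)$. For $b\neq0$ the two versions agree almost surely. Equicontinuity therefore shows that the choice of the $m_i$ affects $g_n$ only by $o_p(n^{-1/2})$.

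By (E), $E\{m(X^{\mathrm T}b-c)X\}$ is parallel to $b$. Also $\bar Xn^{-1}\sum_im_i=o_p(n^{-1/2})$, because $E\{m(T)\}=0$. A second use of equicontinuity gives

$$g_n=\alpha_n\hat\beta+n^{-1}\sum_i\{m(T_i)X_i-u\beta_0\}+o_p(n^{-1/2}),$$

with scalars $\alpha_n\to u$ in probability. The multiple relating $g_n$ to $U_n$ consequently tends to one. Applying $P$ and using (A1), we obtain

$$n^{1/2}P\hat\beta=n^{-1/2}\sum_i\{S_i-m(T_i)\}Z_i/u+o_p(1).$$

*The set $K_n^G$.* The defining function converges locally uniformly to $u_0\|b\|$, so $\hat\beta\to\beta_0$ in probability. Apart from pairs with $(X_i-X_j)^{\mathrm T}b=0$, its subgradient is the U-statistic with kernel

$$\mathrm{sign}\{(x_1-x_2)^{\mathrm T}b\}(x_1-x_2)/2.$$

This kernel has mean $u_0b/\|b\|$, and each coordinate ranges over a VC-subgraph class. The excluded pairs contribute $o_p(n^{-1/2})$ uniformly in $b\neq0$, by equicontinuity for the almost surely vanishing kernels $I\{(x_1-x_2)^{\mathrm T}b=0\}\|x_1-x_2\|$.

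At $b=\beta_0$ the U-statistic is $U_n$ for the response $Y=T$. Hence (A1) and equicontinuity show that any subgradient $g_n$ at $\hat b$ satisfies

$$Pg_n=u_0P\hat\beta+n^{-1}\sum_iS_{0i}Z_i+o_p(n^{-1/2}).$$

One such subgradient equals $\{u_0/u+o_p(1)\}U_n$. Therefore

$$n^{1/2}P\hat\beta=n^{-1/2}\sum_i(S_i/u-S_{0i}/u_0)Z_i+o_p(1).$$

*The matrix $M_n^E$.* The radius $r_n(\theta)$ of $K_n^C$ in direction $\theta$ solves $\Lambda_n\{r_n(\theta)\theta\}=\lambda(1)$. The map $(r,c)\mapsto E\Psi(rT-c)$ is differentiable at $(1,0)$ with gradient $(u,0)$, and $\Psi$ is Lipschitz. Equicontinuity gives, uniformly in $\theta$,

$$r_n(\theta)=1-n^{-1/2}\eta_n(\theta)+o_p(n^{-1/2}),\qquad \eta_n(\theta)=n^{-1/2}\sum_i\{\Psi(X_i^{\mathrm T}\theta)-E\Psi(T)\}/u.$$

Let $\mathrm d\theta$ denote the uniform probability measure on the sphere. Integration in polar coordinates shows that $M_n^E$ is proportional to

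$$p\int r_n(\theta)^{p+2}\theta\theta^{\mathrm T}\mathrm d\theta=I_p-n^{-1/2}p(p+2)\int\eta_n(\theta)\theta\theta^{\mathrm T}\mathrm d\theta+o_p(n^{-1/2}).$$

Let $B$ be symmetric and traceless, and put $P_\theta=I_p-\theta\theta^{\mathrm T}$. The function $\theta^{\mathrm T}B\theta$ has spherical gradient $2P_\theta B\theta$ and spherical Laplacian $-2p\,\theta^{\mathrm T}B\theta$. The spherical gradient of $\eta_n$ is $E(A_n\mid X_1,\ldots,X_n,\beta_0=\theta)$. Integration by parts and (A4) give

$$p\int\eta_n(\theta)\,\theta^{\mathrm T}B\theta\,\mathrm d\theta=\int(P_\theta C_n\theta)^{\mathrm T}B\theta\,\mathrm d\theta=\frac{\mathrm{tr}(C_nB)}{p+2}.$$

Thus $C_n$ is the traceless part of $p(p+2)\int\eta_n(\theta)\theta\theta^{\mathrm T}\mathrm d\theta$, and $M_n^E$ is proportional to $I_p-n^{-1/2}C_n+o_p(n^{-1/2})$. It follows that $n^{1/2}P\hat\beta=A_n-PC_n\beta_0+o_p(1)=Q_n+o_p(1)$. ∎

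*Proof of Proposition 1.* Since $m(T)=E(S\mid X)$, we have $v_C\leq v_E$. By symmetry, the numerator of (5) is

$$E[\{m(T)-m(-T)\}TW^2\mid R]/2.$$

The integrand is nonnegative. It is positive with positive probability, because $u>0$ and $W\neq0$ almost surely. Hence $\omega_0$ is not almost surely zero, and $v_E<v^*$.

Now let $X$ be normal, and let $\tilde E$ denote expectation after weighting by $W^2$. Under this measure, $T$ is one of $p+2$ independent standard normal variables whose squares sum to $R^2$. The function $\varphi(t)=t\{m(t)/u-t\}$ has mean zero and finite moments of all orders. Let $\bar\varphi$ be its average over those $p+2$ variables. Exchangeability gives $\tilde E\{\varphi(T)\mid R\}=\tilde E(\bar\varphi\mid R)$ and $\tilde E(T^2\mid R)=R^2/(p+2)$. For $p\geq3$, therefore,

$$v_S-v_E=\tilde E\left[\frac{\{\tilde E(\bar\varphi\mid R)\}^2}{R^2/(p+2)}\right]\leq(p+2)\{\tilde E(R^{-4})\tilde E(\bar\varphi^4)\}^{1/2}=O(1/p),$$

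since $\tilde E(R^{-4})=1/\{p(p-2)\}$ and $\tilde E(\bar\varphi^4)=O(p^{-2})$. ∎

### A.5. *Proof of Theorem 5*

*Proof of (i).* By Theorems 3 and 4, the best efficiencies are $\sigma^2/v_E$ and $\sigma^2/v_C$. Since $\sigma^2=(1-x)/x$, formula (7) gives $v_C/\sigma^2\to2/\surd3$ as $\sigma\to0$.

In the $L_2$ space weighted by $W^2$, the variable $S/u$ converges to $\pi^{1/2}\{2\Phi(T)-1\}$. This limit is outside the closed subspace of functions $\omega(R)T$, because $\{2\Phi(t)-1\}/t$ is not constant on any interval. Hence $v_E$ has a positive limit. ∎

*Proof of (ii).* Let $D=\epsilon_1-\epsilon_2$, $\gamma(c)=E\{\exp(-cD^2/4)\}$ and $\gamma=\gamma(1)$. For any error distribution, $E(S^2)=E(S_0^2)=1/3$ and $u_0=\pi^{-1/2}$, while

$$u=E\{T_1\,\mathrm{sign}(T_1-T_2+D)\}=\gamma\pi^{-1/2}.$$

The derivative of a standard bivariate normal distribution function with respect to its correlation is its density (Plackett, 1954). Integrating from correlation $0$ to $1/2$ gives

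$$E(SS_0)=E\{\mathrm{sign}(T_1-T_2+D)\,\mathrm{sign}(T_1-T_3)\}=\frac2\pi\int_0^{\pi/6}\gamma(\sec^2\theta)\,\mathrm d\theta.$$

Since $W$ is independent of $(T,\epsilon)$, it follows that

$$v_G=\frac\pi3(\gamma^{-2}-1)+4\int_0^{\pi/6}\Big\{1-\frac{\gamma(\sec^2\theta)}\gamma\Big\}\,\mathrm d\theta.\tag{A6}$$

Jensen's inequality gives $\gamma(c)\geq\gamma^c$ for $c\geq1$, and $\gamma\geq\exp(-\sigma^2/2)$. The integrand in (A6) is therefore at most $(\sigma^2/2)\tan^2\theta$, so

$$v_G\leq\frac\pi3(\gamma^{-2}-1)+\Big(\frac2{\surd3}-\frac\pi3\Big)\sigma^2.\tag{A7}$$

If $\epsilon=\tau N$ is a normal scale mixture, then $\gamma=E[\{1+(\tau_1^2+\tau_2^2)/2\}^{-1/2}]\geq(1+\sigma^2)^{-1/2}$. Substitution in (A7) gives $v_G\leq2\sigma^2/\surd3$. Optimality follows from (i). ∎

*Proof of (iii).* First suppose that $\sigma^2\geq6/5$. With $\varphi_\epsilon$ the characteristic function of $\epsilon$,

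$$\gamma(c)=(\pi c)^{-1/2}\int\exp(-\xi^2/c)|\varphi_\epsilon(\xi)|^2\,\mathrm d\xi\geq c^{-1/2}\gamma\qquad(c\geq1).$$

The last term in (A6) is therefore at most $4\int_0^{\pi/6}(1-\cos\theta)\,\mathrm d\theta=2\pi/3-2$.

Hodges & Lehmann (1956) proved that every density $q$ with finite variance $w$ satisfies $12w(\int q^2)^2\geq108/125$. The density of $T+\epsilon$ has $\int q^2=\gamma/(2\pi^{1/2})$ and $w=1+\sigma^2$. Hence

$$v_G\leq\frac{125}{108}(1+\sigma^2)+\frac\pi3-2<1.158\sigma^2+0.205<\frac43\sigma^2.$$

Now suppose that $\sigma^2\leq6/5$. It suffices to prove that

$$\gamma^{-2}-1\leq7\sigma^2/6,\tag{A8}$$

since (A7) then gives $v_G\leq(\pi/18+2/\surd3)\sigma^2<1.33\sigma^2$.

Centre $\epsilon$, put $a=\min(\sigma^2,1)$, and define

$$g(y)=\exp\{-(y+a)/4\}\,k(y),\qquad k(y)=\cosh\{(ay)^{1/2}/2\}\qquad(y\geq0).$$

The kernel $\exp\{-(x-x')^2/4\}$ is positive definite. Apply this property to the difference between the distribution of $\epsilon$ and the uniform distribution on $\{-a^{1/2},a^{1/2}\}$. The result is $\gamma\geq2E\{g(\epsilon^2)\}-g(a)$.

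We have $k''\geq0$ and $k'\leq ak/8\leq k/8$. Thus $g''$, which is a positive multiple of $k/16-k'/2+k''$, is nonnegative. Also $g(a)=\{1+\exp(-a)\}/2$ and $g'(a)=-\exp(-a)/4$. Bounding $g$ by its tangent at $a$ gives

$$\gamma\geq\{1+(1+a-\sigma^2)\exp(-a)\}/2.$$

If $\sigma^2\leq1$, put $t=\tanh(\sigma^2/2)$. Then $\gamma^{-2}-1\leq2t+t^2$ and $\sigma^2\geq2t+2t^3/3$. Inequality (A8) follows because $7t^2-9t+3>0$ for every $t$.

If $1\leq\sigma^2\leq6/5$, then $\gamma^{-2}\leq4\{1+(2-\sigma^2)\exp(-1)\}^{-2}$. This bound is convex in $\sigma^2$. At the two endpoints it is less than $2.14$ and $2.39$, whereas $1+7\sigma^2/6$ equals $13/6$ and $2.4$. Hence (A8) holds throughout the interval. ∎
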